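# Individualized Fusion When No Study Identifies Its Own Parameter: A Polynomial-Time Method and a Sharp Threshold for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individualized fusion improves inference for a target study by pooling it with its *clique*, the studies that share its parameter. The clique is usually found by comparing individual estimates, which are unavailable when each study has far fewer observations than parameters. This article treats that case for $K$ linear regressions with $p$ standard normal covariates and normal errors of common known variance $\sigma^2$. The coefficients outside the clique need not form groups. From one observation per study, we locate to accuracy $\epsilon$ every coefficient vector of norm at most $B$ that is shared by a fraction $\alpha$ of the studies. When $\sigma=O(\epsilon)$, the number of studies needed and the running time are polynomial in $p$, $1/\alpha$ and $\log(B/\epsilon)$. As a consequence, the parameters of a mixture of linear regressions can be recovered in polynomial time when the noise is at most a constant multiple of the separation. We then find the number of observations per study, including its leading constant, at which exact recovery of a separated clique becomes possible. Above this threshold, a polynomial-time fusion estimator equals the oracle estimator with probability tending to one. Below it, no method recovers the clique. The two bounds match when the separation is at least of order $\sigma$, $\log K\ll p\le K^c$, $\log(B/\sigma)\ll K^c$, and the clique size lies between $K^{1-c}$ and $K/2$, for a small constant $c$. The polynomial degrees are large, so the contribution is theoretical.

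**Keywords:** Fusion learning; Heterogeneous designs; Individualized inference; Mixtures of regressions; Oracle property; Tensor train.

## 1. Introduction

A large database may say a great deal about an individual even when that individual's own record says little. The *i*Fusion method of Shen, Liu, and Xie (2019) exploits this by comparing each study's estimate with the target's and combining the confidence distributions of the studies that agree. It attains the efficiency of an oracle who knows the target's clique. Unlike clustering, it asks for no structure among the other studies beyond their separation from the target.

The comparison, however, needs informative individual estimates. For designs in which a study estimates only part of its parameter, Shen, Liu, and Xie (2019, sec. 4) assume that agreement on this part implies agreement on the whole. They also leave aside studies with very few observations (their sec. 8). Later analyses, such as Blanchard, Fermanian, and Marienwald (2024) and Chakraborty and Maity (2026), likewise start from an estimate of the full parameter in each study. Now suppose that each study is a regression with $n$ observations and $p\ge 2n$ covariates in general position. Any two studies can then be fitted perfectly by one coefficient vector, whether or not they are related. Can the oracle still be matched, and can this be done without an exponential search?

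There are three main lines of relevant work. The first assumes that the whole population consists of $J$ groups. With one observation per study, normal covariates and small noise, the cost of recovering the group parameters has been reduced from exponential in $J$ (Li and Liang 2018) to subexponential (Chen, Li, and Song 2020) and quasi-polynomial (Diakonikolas and Kane 2020). Diakonikolas and Kane (2024) estimate the mixture *density* in time that is polynomial when the coefficient norms are $O(\sigma)$. Polynomial-time parameter recovery is available if some studies have about $\sqrt J$ observations (Kong et al. 2020a), and logarithmic study sizes can be handled at quasi-polynomial cost (Kong et al. 2020b).

The second line treats everything outside a clique of relative size $\alpha$ as adversarial. The running time is then $p^{\mathrm{poly}(1/\alpha)}$ (Karmalkar, Klivans, and Kothari 2019; Raghavendra and Yau 2020), and statistical query algorithms cannot avoid a cost of this form (Diakonikolas et al. 2021). The third line obtains polynomial time by letting the study size grow as a power of $1/\alpha$. Jain et al. (2024) need some studies of size about $\alpha^{-1/2}$, and Diakonikolas et al. (2025) allow any fixed positive power. These last two methods cover more general data distributions than ours.

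This article keeps the viewpoint of *i*Fusion: every study is a genuine regression, but the coefficients outside the clique are unstructured. For normal covariates and normal errors of known variance, we obtain three results.

(i) All cliques of relative size $\alpha$ can be located from **one observation per study**, at a cost polynomial in both $p$ and $1/\alpha$, to any accuracy of order at least $\sigma$ (Theorem 1). Neither separation nor a finite mixture is assumed.

(ii) Cliques separated by at least a constant multiple of $\sigma$ can be located to arbitrary accuracy at polynomial cost (Corollary 1). To our knowledge, this is new even for finite mixtures of noiseless regressions.

(iii) Exact recovery of the target's clique has a sharp threshold in $n$, of order at most $\log K$. In the range stated in the abstract, it is attained in polynomial time (Theorems 2 and 3).

Several ingredients have precedents. Characteristic functions are classical in random coefficient regression (Beran, Feuerverger, and Hall 1996), and Chen, Li, and Song (2020) combine them with repeated recentering. Recursive compression of moment tensors for finite mixtures is due to Liu and Li (2022) and Diakonikolas and Kane (2024). Our compression is a tensor train (Oseledets 2011), built by retaining leading eigenspaces as in quantum tomography (Cramer et al. 2010; Bakshi et al. 2025). Our proposals are mean shift steps (Fukunaga and Hostetler 1975), related to the score functions used by Gatmiry, Kelner, and Lee (2024). The new points are that a single regression observation supplies the positive semidefinite matrices needed to compress an *arbitrary* coefficient distribution, and that random evaluations of the compressed function reveal every large clique.

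Section 2 describes the method. Section 3 analyzes the search for cliques, and Section 4 establishes the oracle property and its threshold. Section 5 discusses limitations. All proofs are in Appendix A.

## 2. Methodology

### 2.1. The Model and the Oracle

Study $k=1,\dots,K$ observes $(X_k,Y_k)$, where

$$Y_k=X_k\theta_k+e_k,\qquad e_k\sim N(0,\sigma^2I_n). \tag{1}$$

The $n\times p$ matrix $X_k$ has independent $N(0,1)$ entries, all designs and errors are independent, and $\sigma$ is known. The vectors $\theta_k$ are fixed. When $n<p$, only the projection of $\theta_k$ on the row space of $X_k$ is estimable from study $k$, given its design.

Study 1 is the target, and its clique is $\mathcal C_1=\{k:\theta_k=\theta_1\}$. Write $\mathrm{RSS}_k(\theta)=\|Y_k-X_k\theta\|^2$. Multiplying the normal confidence densities of the studies in a set $\mathcal F$ leads to the estimator

$$\hat\theta^{\mathcal F}=\arg\min_\theta\sum_{k\in\mathcal F}\mathrm{RSS}_k(\theta).$$

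The *oracle estimator* is $\hat\theta^{\mathcal C_1}$.

One observation from a randomly chosen study follows the model

$$y=x^t\theta+e,\qquad \theta\sim G,\quad x\sim N(0,I_p),\quad e\sim N(0,\sigma^2), \tag{2}$$

with $\theta,x,e$ independent and $G$ the empirical distribution of the $\theta_k$. Sections 2.2, 2.3 and 3 use independent observations from (2), for an arbitrary distribution $G$ and any $\sigma\ge0$. The closed ball of radius $r$ about $\theta$ is denoted by $\mathbb B(\theta,r)$.

### 2.2. An Unbiased Summary From One Observation

For any $\mu\in\mathbb R^p$ and $\nu>0$, the normal characteristic function gives

$$S_\nu(\mu):=\int e^{-\nu^2\|\theta-\mu\|^2/2}\,dG(\theta)=e^{\nu^2\sigma^2/2}\,\mathbb E\cos\{\nu(y-x^t\mu)\}. \tag{3}$$

It is therefore easy to check whether much mass lies near a given point. The difficulty is to propose good points in $p$ dimensions, and for this we need a richer summary.

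Let $H_a$, $a\in\{0,1,\dots\}^j$, be the orthonormal Hermite polynomials for $N(0,I_j)$, and let $|a|=\sum_l a_l$. They satisfy

$$e^{b^tz-b^tb/2}=\sum_a b^aH_a(z)/\sqrt{a!},\qquad b\in\mathbb C^j. \tag{4}$$

For $b\in\mathbb R^j$, define the array $\phi(b)$ by $\phi_a(b)=e^{-\|b\|^2/2}b^a/\sqrt{a!}$. It is a unit vector in $\ell^2$, and $\phi(b)=\phi(b_1)\otimes\cdots\otimes\phi(b_j)$. For a real, finitely supported array $f$ with $j$ indices, put

$$f^\sharp(u)=\sum_a f_a(-\mathrm i)^{|a|}H_a(u_1,\dots,u_j).$$

If $u\sim N(0,I_p)$ and $b=(b_{\le j},b_{>j})\in\mathbb R^p$, orthonormality and (4) give

$$\mathbb E|f^\sharp(u)|^2=\|f\|^2,\qquad \mathbb E\{e^{\mathrm ib^tu}f^\sharp(u)\}=e^{-\|b_{>j}\|^2/2}\langle f,\phi(b_{\le j})\rangle. \tag{5}$$

Fix a location $\mu$ and a bandwidth $h$, and let $\beta=(\theta-\mu)/h$. Given an observation $(x,y)$, draw an independent $x'\sim N(0,I_p)$ and compute

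$$u=\frac{x'+x}{\sqrt2},\qquad v=\frac{x'-x}{\sqrt2},\qquad \zeta=\exp\Big\{\frac{\sigma^2}{h^2}+\frac{\mathrm i\sqrt2\,(y-x^t\mu)}{h}\Big\}.$$

The vectors $u$ and $v$ are independent and standard normal, and $\mathbb E(\zeta\mid u,v,\theta)=e^{\mathrm i\beta^tu}e^{-\mathrm i\beta^tv}$. By (5), for arrays $f,g$ with $j$ indices,

$$\mathbb E\{\zeta f^\sharp(u)\overline{g^\sharp(v)}\}=\mathbb E\big\{e^{-\|\beta_{>j}\|^2}\langle f,\phi(\beta_{\le j})\rangle\langle g,\phi(\beta_{\le j})\rangle\big\}=:A_j(f,g). \tag{6}$$

Two properties of (6) hold for every $G$ and $p$. The form $A_j$ is positive semidefinite with trace at most one. The observable variable on the left has second absolute moment $e^{2\sigma^2/h^2}\|f\|^2\|g\|^2$.

Our summary of $G$ is the array

$$M=\mathbb E\{e^{-\|\beta\|^2/2}\phi(\beta)\}.$$

Taking $j=p$ and $g^\sharp=1$ in (6) shows that $\langle f,M\rangle=\mathbb E\{\zeta f^\sharp(u)\}$. To use $M$, associate with each square summable array $f$ the function $F_f(z)=\sum_a2^{-|a|/2}f_aH_a(z)$. By (4),

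$$F_M(z)=\mathbb E\exp\{\beta^tz/\sqrt2-5\|\beta\|^2/4\}. \tag{7}$$

Thus $\sqrt2\,\nabla F_M(z)/F_M(z)$ is a weighted mean of $\beta$.

### 2.3. Compression and Search

The array $M$ has too many entries to be estimated directly, so we process one coordinate at a time.

**Compression.** The inputs are $\mu$, $h$ and integers $T,D,N_0$. Set $V_0=\mathbb R$. For $j=1,\dots,p$:

1. Form $U_j=V_{j-1}\otimes\mathbb R^T$, a space of arrays indexed by $\{0,\dots,T-1\}^j$, with its product orthonormal basis.
2. Estimate the matrix of $A_j$ in this basis by averaging the variable in (6) over $N_0$ new observations. Take the real part and symmetrize.
3. Let $V_j$ be spanned by the $D$ leading eigenvectors. If $\dim U_j\le D$, let $V_j=U_j$.

Finally, for each basis vector $f$ of $V_p$, average $\mathrm{Re}\{\zeta f^\sharp(u)\}$ over $N_0$ new observations. Let $\hat M\in V_p$ have these averages as its coordinates.

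**Search.** The inputs are $\alpha,\epsilon,B$ and an error probability $\eta$. Put $L=2+\log(1/\alpha)$, and let $I\ge0$ be the least integer with $48\cdot2^I\epsilon\ge B$. Start with the list $\mathcal L=\{0\}$. For $r=2^I\epsilon,2^{I-1}\epsilon,\dots,\epsilon$:

1. *Propose.* For each $\mu\in\mathcal L$, run the compression with $h=r/\sqrt L$. Draw $N_1$ independent vectors $z\sim N(0,I_p)$. For each one with $F_{\hat M}(z)\ne0$, propose the point $\mu+h\sqrt2\,\nabla F_{\hat M}(z)/F_{\hat M}(z)$.
2. *Score.* At each proposal, estimate (3) with $\nu^2=2L/(25r^2)$ from $N_2$ new observations. Retain the proposals whose estimate is at least $\frac34e^{-2L}$.
3. *Thin.* Replace $\mathcal L$ by a greedily chosen maximal set of retained proposals with pairwise distances above $20r$. Stop with failure if it has more than $4e^{2L}$ members.

The integers $T,D,N_0,N_1,N_2$ are specified in Sections A.1 and A.3.

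### 2.4. Screening and Combining

Return to model (1). Draw two sequences of study indices uniformly with replacement. Run the search on each sequence, using the first observation of every study drawn. From each of the two lists, select the point with the smallest $\mathrm{RSS}_1$, and call these points $\hat\mu_1$ and $\hat\mu_2$.

Give the target the screen weight $w_{11}=1$. For $k\ne1$ and a cutoff $R$, set

$$w_{1k}=\mathbf 1\{\mathrm{RSS}_k(\hat\mu)\le R\},$$

where $\hat\mu=\hat\mu_2$ if $k$ occurs in the first sequence and $\hat\mu=\hat\mu_1$ otherwise. The estimated clique is $\hat{\mathcal C}_1=\{k:w_{1k}=1\}$, and the fusion estimator is $\hat\theta^{\hat{\mathcal C}_1}$. If a search fails or returns an empty list, set $\hat{\mathcal C}_1=\{1\}$.

## 3. Theoretical Properties of the Search

Running times count operations in exact real arithmetic. Elementary functions and random draws have unit cost, and symmetric eigendecompositions have polynomial cost.

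Lemma 1 shows that the compression is accurate for every $G$. In earlier work the rank of a moment matrix is bounded by the number of mixture components. Here the bound on the trace of $A_j$ takes its place.

**Lemma 1.** *Let $\tau,\eta\in(0,1)$. The integers $T,D,N_0$ can be chosen, independently of $G$ and $\mu$, so that $\|\hat M-M\|\le\tau$ with probability at least $1-\eta$. The number of observations, the running time, and the cost of evaluating $F_{\hat M}$ and $\nabla F_{\hat M}$ at a point are bounded by a fixed polynomial in $p$, $1/\tau$, $1/\eta$ and $e^{\sigma^2/h^2}$.*

Lemma 2 shows that a random proposal lands close to a clique with probability at least a fixed power of $e^{-L}$, whatever the dimension.

**Lemma 2.** *Let $L\ge2$, and suppose that $\|\beta^*\|\le48\sqrt L$ and $\mathbb P(\|\beta-\beta^*\|\le\sqrt L)\ge e^{-L}$. Put*

$$q=e^{-28800L}/18,\qquad \tau=\sqrt q\,e^{-3L}/104.$$

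*If $\hat M$ is a fixed array with $\|\hat M-M\|\le\tau$ and $z\sim N(0,I_p)$, then with probability at least $q$ we have $F_{\hat M}(z)>0$ and*

$$\big\|\sqrt2\,\nabla F_{\hat M}(z)/F_{\hat M}(z)-\beta^*\big\|\le4\sqrt L.$$

Call $\theta^*$ an *$(\alpha,\epsilon)$-center* if $\|\theta^*\|\le B$ and $G\{\mathbb B(\theta^*,\epsilon)\}\ge\alpha$. This covers both exact and approximate cliques.

**Theorem 1 (Locating all cliques).** *There is an absolute constant $C$ with the following property. Let $G$ be any distribution on $\mathbb R^p$, and let $\alpha,\eta\in(0,1)$ and $\epsilon,B>0$. The search uses at most*

$$N=\Big\{\frac{p\log(3+B/\epsilon)}{\eta}\Big\}^{C}\Big(\frac2\alpha\Big)^{C(1+\sigma^2/\epsilon^2)} \tag{8}$$

*observations from (2) and at most $N$ operations. With probability at least $1-\eta$, its output $\mathcal L$ satisfies:*

*(i) every $(\alpha,\epsilon)$-center is within $26\epsilon$ of a point of $\mathcal L$;*

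*(ii) the balls $\mathbb B(\mu,10\epsilon)$, $\mu\in\mathcal L$, are disjoint, and each has $G$-mass at least $\alpha^2/220$.*

In particular, $|\mathcal L|\le220/\alpha^2$. The bound $B$ concerns only the centers being sought. The rest of $G$ may be continuous, may have no moments, and may come arbitrarily close to those centers.

The cost (8) rises quickly once $\epsilon$ falls below $\sigma$. For a separated clique, one further step avoids this. Call $\theta^*$ *$\Delta$-isolated* if $G\{\theta:0<\|\theta-\theta^*\|<\Delta\}=0$.

**Corollary 1.** *Let $0<\epsilon<\Delta/4$. For an absolute constant $C$, using at most*

$$\Big\{\frac{p\log(3+B/\Delta)}{\eta}\Big\}^{C}\Big(\frac{2\Delta}{\alpha\epsilon}\Big)^{C(1+\sigma^2/\Delta^2)}$$

*observations and operations, one can compute at most $220/\alpha^2$ points such that, with probability at least $1-\eta$, every $\Delta$-isolated atom of mass at least $\alpha$ and norm at most $B$ is within $\epsilon$ of one of them. If $G$ consists entirely of such atoms, one can return exactly one point for each atom.*

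The last statement concerns the usual finite mixture of regressions. For $J$ components with weights of order $1/J$ and $\sigma=O(\Delta)$, the cost is polynomial in $p$, $J$, $\Delta/\epsilon$ and $\log(B/\Delta)$.

These results do not conflict with the lower bound of Diakonikolas et al. (2021). Adversarial contamination need not have the form (2), and it can destroy the positivity in (6) and (7).

## 4. The Oracle Property and Its Threshold

Let $\sigma>0$ and $2\le s\le K$. Denote by $\Theta$ the set of configurations $(\theta_1,\dots,\theta_K)$ with

$$\|\theta_1\|\le B,\qquad |\mathcal C_1|=s,\qquad \|\theta_k-\theta_1\|\ge\Delta\ \text{ for all }k\notin\mathcal C_1.$$

Separation is imposed on the full parameters, not on their estimable projections. Limits are taken as $K\to\infty$, and $n,p,s,\Delta,\sigma,B$ may all depend on $K$.

Let $\Lambda(w)=(e^w-1-w)/2$. For $t>0$, let $w_-(t)<0<w_+(t)$ be the two solutions of $\Lambda(w)=t$. The function

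$$\psi(m)=w_+\Big(\frac{\log s}{m}\Big)-w_-\Big(\frac{\log K}{m}\Big),\qquad m>0,$$

is continuous and strictly decreasing from $\infty$ to $0$. Define the *critical study size* $n^*$ by

$$\psi(n^*)=\lambda,\qquad\text{where }\lambda=\log(1+\Delta^2/\sigma^2). \tag{9}$$

**Theorem 2 (Oracle property).** *For every $\gamma\in(0,1)$ and $\kappa>0$ there is a constant $c>0$ with the following property. Suppose that*

$$n\ge(1+\gamma)n^*,\quad \Delta\ge\kappa\sigma,\quad s\ge K^{1-c},\quad p\le K^c,\quad \log(3+B/\sigma)\le K^c.$$

*Then the procedure of Section 2.4, tuned using $\gamma,\kappa,\sigma,\Delta,B$ but not $s$, runs in time polynomial in $K$, $n$ and $p$, and*

$$\inf_\Theta\mathbb P(\hat{\mathcal C}_1=\mathcal C_1)\to1.$$

*Consequently, uniformly over $\Theta$:*

*(i) the fusion estimator equals the oracle estimator with probability tending to one;*

*(ii) the law of $\sigma^{-2}\sum_{k\in\hat{\mathcal C}_1}\|X_k(\hat\theta^{\hat{\mathcal C}_1}-\theta_1)\|^2$ is within $o(1)$ of $\chi^2_p$ in total variation, so the oracle's confidence ellipsoids are reproduced with asymptotically nominal coverage.*

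The next theorem shows that unlimited computation cannot lower the threshold.

**Theorem 3 (Converse).** *Fix $\gamma\in(0,1)$ and $\kappa>0$. Suppose that*

$$n\le(1-\gamma)n^*,\quad \Delta\ge\kappa\sigma,\quad s\to\infty,\quad s\le K/2,\quad p/\log K\to\infty.$$

*Then every estimator $\tilde{\mathcal C}_1$ satisfies $\inf_\Theta\mathbb P(\tilde{\mathcal C}_1=\mathcal C_1)\to0$, even if it is given $\theta_1$.*

In the common range of the two theorems, not knowing $\theta_1$ therefore costs nothing to first order in $n$. This is so although $n^*=O(\log K)=o(p)$, as shown in Section A.7. The proofs follow a familiar pattern for exact recovery, in which a rough global estimate is followed by individual tests (e.g., Abbe, Bandeira, and Hall 2016). Here the difficult part is the global estimate, which Theorem 1 provides.

Two cases illustrate (9). If $\lambda$ is fixed and $\log s\sim\log K$, then

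$$n^*\sim\frac{2\log K}{t-1-\log t},\qquad t=\frac{\lambda}{e^\lambda-1}.$$

If $\Delta/\sigma=K^a$ for a fixed $a>0$, then $n^*\to1/a$, so a bounded study size suffices. For $a>1$, one observation per study, the target included, is enough under the remaining conditions of Theorem 2.

## 5. Concluding Remarks

The oracle property of individualized fusion does not require any study to estimate its own parameter, and it does not require a model for the population. For Gaussian designs, in the range of Theorem 2, it can be achieved in polynomial time as soon as the studies are large enough to be screened against a known target parameter.

Two extensions are immediate. A known, common covariance matrix of the covariates can be removed by whitening, with distances measured in the corresponding norm. Arbitrary study-specific intercepts, as in Scenario I of Shen, Liu, and Xie (2019), can be removed by taking $n-1$ orthonormal contrasts within each study. This returns model (1) with $n-1$ in place of $n$.

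The results have three main limitations. First, the exponent in (8) is very large and the constant $c$ in Theorem 2 is correspondingly small. The procedure establishes what is possible in polynomial time and is not offered for practical use. Second, identity (6) relies on normal covariates, and we have assumed normal errors with a common known variance. Third, Theorem 3 concerns exact recovery of the clique. It does not exclude an estimator that approaches the oracle's mean squared error below $n^*$ without recovering the clique.

## Appendix A

### A.1. Proof of Lemma 1

Take

$$T=\lceil\log_2(9/\tau^2)\rceil,\qquad D=\lceil27p/\tau^2\rceil,\qquad N_0=\lceil(p+1)D^4T^2e^{2\sigma^2/h^2}/\eta\rceil.$$

We bound three errors by $\tau/3$ each.

*Truncation.* Let $M'$ be the restriction of $M$ to $\{0,\dots,T-1\}^p$. The numbers $\phi_a(\beta)^2$ form a probability distribution on $a$, under which $|a|$ is Poisson with mean $\|\beta\|^2$. Hence $\sum_a2^{|a|}\phi_a(\beta)^2=e^{\|\beta\|^2}$, and

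$$e^{-\|\beta\|^2}\sum_{|a|\ge T}\phi_a(\beta)^2\le2^{-T}.$$

Every omitted index has $|a|\ge T$. The triangle inequality gives $\|M-M'\|\le2^{-T/2}\le\tau/3$.

*Projection.* Condition on the steps before step $j$. The matrix estimated at step $j$ has at most $(DT)^2$ entries, each with mean squared error at most $e^{2\sigma^2/h^2}/N_0$. Taking the real part and symmetrizing do not increase the Frobenius error. By Markov's inequality, that error exceeds $1/D$ with probability at most $\eta/(p+1)$. Suppose that this happens at no step.

The restriction of $A_j$ to $U_j$ is positive semidefinite with trace at most one, so its $(D+1)$th eigenvalue, if there is one, is at most $1/D$. By Weyl's inequality, that of the estimate is at most $2/D$. Therefore

$$A_j(f,f)\le3/D\quad\text{for all unit vectors }f\in U_j\ominus V_j. \tag{A.1}$$

Let $P_j$ be the orthogonal projection onto $V_j\otimes(\mathbb R^T)^{\otimes(p-j)}$. These spaces decrease with $j$, and $P_{j-1}-P_j$ projects onto $(U_j\ominus V_j)\otimes(\mathbb R^T)^{\otimes(p-j)}$. Let $M'_b$ be the slice of $M'$ whose last $p-j$ indices equal $b$. For $f$ as in (A.1), the Cauchy–Schwarz inequality yields

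$$\langle f,M'_b\rangle^2=\Big[\mathbb E\big\{e^{-\|\beta\|^2/2}\langle f,\phi(\beta_{\le j})\rangle\,\phi_b(\beta_{>j})\big\}\Big]^2\le A_j(f,f)\,\mathbb E\,\phi_b(\beta_{>j})^2.$$

Maximize over $f$ and sum over $b$. Since $\sum_b\phi_b^2\le1$, we obtain $\|(P_{j-1}-P_j)M'\|^2\le3/D$. These increments are orthogonal, so

$$\|M'-P_pM'\|^2\le3p/D\le\tau^2/9.$$

*Final estimation.* Given $V_p$, we have $\mathbb E\|\hat M-P_pM'\|^2\le De^{2\sigma^2/h^2}/N_0$. Since $9/\tau^2\le D$, this error exceeds $\tau/3$ with probability at most $\eta/(p+1)$. A union bound proves the accuracy claim.

*Cost.* Store the basis of $V_j$ through its at most $D^2T$ coefficients in the basis of $U_j$. If $\mathbf e_a$ is a coordinate vector of $\mathbb R^T$, then

$$(f\otimes \mathbf e_a)^\sharp(u)=f^\sharp(u)(-\mathrm i)^aH_a(u_j),\qquad F_{f\otimes \mathbf e_a}(z)=F_f(z)\,2^{-a/2}H_a(z_j).$$

These recursions evaluate all basis functions at a point in $O(pD^2T)$ operations. Replacing one factor by its derivative gives a partial derivative at the same cost. No array with $T^p$ entries is ever formed. ∎

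### A.2. Proof of Lemma 2

Write $F=F_M$ and $m(z)=\sqrt2\,\nabla F(z)/F(z)$. Differentiation under the expectation in (7) is valid because the integrand and its gradient are bounded in $\beta$, locally uniformly in $z$. Define

$$\mathcal E=\{z:F(z)\ge e^{-3L},\ \|m(z)-\beta^*\|\le3\sqrt L\}.$$

*Step 1: $\mathcal E$ is likely under a shifted normal law.* Let $z=5\beta^*/\sqrt2+\xi$ with $\xi\sim N(0,I_p)$. Put $\delta=\beta-\beta^*$ and $\omega=\exp\{\delta^t\xi/\sqrt2-5\|\delta\|^2/4\}$. Completing the square in (7) gives

$$F(z)=\exp\Big\{\frac54\|\beta^*\|^2+\frac{\xi^t\beta^*}{\sqrt2}\Big\}\,\mathbb E_\beta\,\omega,\qquad m(z)-\beta^*=\frac{\mathbb E_\beta(\delta\omega)}{\mathbb E_\beta\,\omega}.$$

Let $\bar\delta=\mathbb E(\delta\mid\|\delta\|\le\sqrt L)$, and consider three events for $\xi$.

(a) $\bar\delta^t\xi\ge0$. This has probability at least $1/2$. On it, Jensen's inequality conditional on $\|\delta\|\le\sqrt L$ gives $\mathbb E_\beta\,\omega\ge e^{-L}e^{-5L/4}$.

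(b) $\xi^t\beta^*\ge-2\|\beta^*\|$. This fails with probability below $0.03$. On it, the exponential factor in $F(z)$ is at least $e^{-2/5}$.

(c) $\mathbb E_\beta[\|\delta\|\,\omega\,\mathbf 1\{\|\delta\|>2\sqrt L\}]\le16\sqrt L\,e^{-4L}$. Because $\mathbb E_\xi\,\omega=e^{-\|\delta\|^2}$, the left side has mean at most $2\sqrt L\,e^{-4L}$. This event therefore fails with probability at most $1/8$.

All three hold with probability at least $1/3$. They imply $F(z)\ge e^{-2/5-9L/4}\ge e^{-3L}$ and

$$\|m(z)-\beta^*\|\le2\sqrt L+16\sqrt L\,e^{-7L/4}\le3\sqrt L.$$

*Step 2: removing the shift.* The likelihood ratio of $N(b,I_p)$ to $N(0,I_p)$ has second moment $e^{\|b\|^2}$ under the latter law. Here $\|b\|^2=25\|\beta^*\|^2/2\le28800L$. By the Cauchy–Schwarz inequality, $z\sim N(0,I_p)$ lies in $\mathcal E$ with probability at least $e^{-28800L}/9=2q$.

*Step 3: replacing $M$ by $\hat M$.* For any array $f$ and $z\sim N(0,I_p)$,

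$$\mathbb E\{F_f(z)^2+\|\nabla F_f(z)\|^2\}=\sum_a(1+|a|)2^{-|a|}f_a^2\le\|f\|^2.$$

Apply this to $f=\hat M-M$, and put $\tau_0=e^{-3L}/104$. Except with probability $\tau^2/\tau_0^2=q$, both $|F_f(z)|$ and $\|\nabla F_f(z)\|$ are at most $\tau_0$. If also $z\in\mathcal E$, then $F_{\hat M}(z)\ge e^{-3L}/2$ and $\|m(z)\|\le51\sqrt L$. Hence

$$\Big\|\frac{\sqrt2\,\nabla F_{\hat M}(z)}{F_{\hat M}(z)}-m(z)\Big\|=\frac{\|\sqrt2\,\nabla F_f(z)-m(z)F_f(z)\|}{F_{\hat M}(z)}\le2e^{3L}\cdot52\sqrt L\,\tau_0=\sqrt L.$$

The conclusion thus holds with probability at least $2q-q=q$. ∎

### A.3. Proof of Theorem 1

Choose a maximal family of $(\alpha,\epsilon)$-centers whose $\epsilon$-balls are disjoint, and call its members *reference centers*. There are at most $1/\alpha$ of them, and every center is within $2\epsilon$ of one.

Let $\eta_0=\eta/\{9e^{2L}(I+1)\}$, and take $q$ and $\tau$ from Lemma 2. Run each compression with accuracy $\tau$ and error probability $\eta_0$, and set

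$$N_1=\lceil q^{-1}\log(1/\eta_0)\rceil,\qquad N_2=\lceil16e^{4L}e^{L\sigma^2/\epsilon^2}N_1/\eta_0\rceil.$$

Suppose that at the start of the round with radius $r$, the list has at most $4e^{2L}$ points and every reference center is within $48r$ of one of them. This holds in the first round. Condition on all earlier rounds.

*Proposals.* All compressions are accurate except with probability $4e^{2L}\eta_0$. Let $\theta^*$ be a reference center, and let $\mu\in\mathcal L$ be within $48r$ of it. Since $h=r/\sqrt L$ and $r\ge\epsilon$, the vector $\beta^*=(\theta^*-\mu)/h$ satisfies the conditions of Lemma 2. Some proposal is therefore within $4r$ of $\theta^*$, except with probability $(1-q)^{N_1}\le\eta_0$.

*Scores.* The variable averaged in (3) has second moment at most $e^{\nu^2\sigma^2}\le e^{L\sigma^2/\epsilon^2}$. There are at most $4e^{2L}N_1$ proposals. By Chebyshev's inequality, all scores are estimated to within $e^{-2L}/4$, except with probability $4e^{2L}\eta_0$.

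The round thus fails with probability at most $9e^{2L}\eta_0$. Suppose that it succeeds. A proposal within $4r$ of a reference center has mass at least $\alpha$ within distance $5r$. Its score is at least $\alpha e^{-L}\ge e^{-2L}$, so it is retained. Conversely, any retained point $\mu'$ has $S_\nu(\mu')\ge e^{-2L}/2$. The kernel in (3) is at most $e^{-4L}$ outside $\mathbb B(\mu',10r)$, and so

$$G\{\mathbb B(\mu',10r)\}\ge e^{-2L}/2-e^{-4L}\ge e^{-2L}/4\ge\alpha^2/220.$$

After thinning these balls are disjoint, so at most $4e^{2L}$ points remain. By maximality, every reference center is within $4r+20r=48(r/2)$ of one of them. This is the hypothesis for the next round.

All $I+1$ rounds succeed with probability at least $1-\eta$. The last has $r=\epsilon$, which proves (i) and (ii). By Lemma 1, the total cost is bounded by a fixed polynomial in $p$, $I+1$, $1/\eta$, $e^L$ and $e^{L\sigma^2/\epsilon^2}$. Since $e^L\le(2/\alpha)^3$ and $I+1=O\{\log(3+B/\epsilon)\}$, this gives (8). ∎

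### A.4. Proof of Corollary 1

Apply Theorem 1 with accuracy parameter $\Delta/104$ and error probability $\eta/2$. Every atom $\theta^*$ of the stated kind is then within $\Delta/4$ of some $\mu\in\mathcal L$. Choose $\nu$ so that $\nu^2\Delta^2=4\log\{2\Delta/(\alpha\epsilon)\}$. Put $S=S_\nu(\mu)$ and

$$S'=\int(\theta-\mu)e^{-\nu^2\|\theta-\mu\|^2/2}\,dG(\theta)=\nu^{-1}e^{\nu^2\sigma^2/2}\,\mathbb E\big[x\sin\{\nu(y-x^t\mu)\}\big].$$

The atom gives $S\ge S_0:=\alpha e^{-\nu^2\Delta^2/32}$. A point at distance $d\ge\Delta$ from $\theta^*$ is at least $3d/4$ from $\mu$, and $d\,e^{-9\nu^2d^2/32}$ decreases on $[\Delta,\infty)$. Therefore

$$\|\mu+S'/S-\theta^*\|\le\Delta e^{-9\nu^2\Delta^2/32}/S_0=\epsilon/2.$$

In particular, $\|S'/S\|\le\Delta/2$.

At every list point, estimate $S$ to within $\epsilon S_0/(8\Delta)$ and $S'$ to within $\epsilon S_0/8$ by new sample means, and output $\mu+\hat S'/\hat S$. At the points considered above, estimation changes the ratio by at most $3\epsilon/8$. The summands have second moments at most $e^{\nu^2\sigma^2}$ and $p\Delta^2e^{\nu^2\sigma^2}$, where $e^{\nu^2\sigma^2}=\{2\Delta/(\alpha\epsilon)\}^{4\sigma^2/\Delta^2}$. Chebyshev's inequality and a union bound over the list give the stated cost.

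If $G$ consists only of such atoms, Theorem 1(ii) places every list point within $\Delta/4$ of an atom. Every output is then within $\epsilon$ of an atom. Two outputs correspond to the same atom exactly when their distance is at most $2\epsilon$, so duplicates can be removed. ∎

### A.5. A Lemma on Chi-Squared Tails

**Lemma 3.** *Let $W=\log(\chi_n^2/n)$ and $t>0$.*

*(i) Both $\mathbb P\{W\ge w_+(t)\}$ and $\mathbb P\{W\le w_-(t)\}$ are at most $e^{-nt}$.*

*(ii) For each $d>0$, both $\mathbb P\{W\ge w_+(t)-d\}$ and $\mathbb P\{W\le w_-(t)+d\}$ are at least $c_de^{-nt}$, where $c_d>0$ depends only on $d$.*

*(iii) For $m>0$ and $g>1$, we have $\psi(m)\le2|w_-(m^{-1}\log K)|$ and $\psi(gm)\le\frac12(1+g^{-1/2})\psi(m)$.*

*Proof.* Part (i) is Chernoff's bound.

The density of $W$ is $b_ne^{-n\Lambda(w)}$, where $b_n=(n/2)^{n/2}e^{-n/2}/\Gamma(n/2)\ge1/5$ by Stirling's bounds. If $w_+(t)\ge d$, integration over $[w_+(t)-d,w_+(t)]$ gives the lower bound $de^{-nt}/5$. Otherwise the probability is at least $\mathbb P(W\ge0)$, which is positive for every $n$ and tends to $1/2$. The lower tail is treated in the same way. This proves (ii).

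The ratio $\Lambda(w)/w^2=\frac12\int_0^1(1-a)e^{aw}\,da$ increases with $w$. It follows that $w_+(t)\le|w_-(t)|$ and $|w_-(t/g)|\le g^{-1/2}|w_-(t)|$. The first inequality, together with $s\le K$, gives the first claim in (iii). The second gives

$$\psi(gm)\le\psi(m)-(1-g^{-1/2})\,|w_-(m^{-1}\log K)|,$$

and the remaining claim follows from the first. ∎

### A.6. Proof of Theorem 2

*Tuning.* Put

$$m=\frac{n}{1+\gamma/2},\qquad g=\frac{1+\gamma}{1+\gamma/2},\qquad d=\tfrac12(1-g^{-1/2})\log(1+\kappa^2).$$

Since $m\ge gn^*$, Lemma 3(iii) gives $\psi(m)\le\lambda-d$. Choose $c_1\in(0,\kappa/2)$, depending only on $\gamma$ and $\kappa$, such that $(1+c_1^2)/(1-c_1/\kappa)^2\le e^d$. With $\rho=c_1\sigma$, we have

$$\log\frac{\sigma^2+(\Delta-\rho)^2}{\sigma^2+\rho^2}\ge\lambda-d\ge\psi(m).$$

Define the cutoff

$$R=n\{\sigma^2+(\Delta-\rho)^2\}\exp\{w_-(m^{-1}\log K)\}.$$

The preceding inequality shows that $R\ge n(\sigma^2+\rho^2)\exp\{w_+(m^{-1}\log s)\}$. For fixed $\mu$, the variable $\mathrm{RSS}_k(\mu)$ is distributed as $(\sigma^2+\|\theta_k-\mu\|^2)\chi^2_n$. Lemma 3(i) therefore gives

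$$\begin{aligned}\mathbb P\{\mathrm{RSS}_k(\mu)>R\}&\le s^{-1-\gamma/2}&&\text{if }\|\theta_k-\mu\|\le\rho,\\ \mathbb P\{\mathrm{RSS}_k(\mu)\le R\}&\le K^{-1-\gamma/2}&&\text{if }\|\theta_k-\mu\|\ge\Delta-\rho.\end{aligned} \tag{A.2}$$

Run both searches with $\epsilon=\rho/26$ and $\alpha=\eta=K^{-c}$. The ratio $\sigma/\epsilon$ depends only on $\gamma$ and $\kappa$. We may thus choose $c<1/2$ so small that (8) gives $N\le K^{1/3}$ for large $K$. The searches, the screening and the final least squares fit then take polynomial time.

*The lists.* With probability $1-O(N^2/K)=1-o(1)$, all indices drawn are distinct and differ from 1. On this event, the searches can be coupled to agree with searches that receive a fresh observation at every draw. Those observations are independent draws from (2) and are independent of study 1. Theorem 1 therefore applies to both lists, with total error probability $o(1)$.

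The vector $\theta_1$ is an $(\alpha,\epsilon)$-center, so each list contains a point within $\rho$ of it. By Theorem 1(ii), each list has at most $K$ points, and each point is within $\rho$ of some $\theta_k$. Every list point is thus either within $\rho$ of $\theta_1$ or at least $\Delta-\rho$ from it. Applying (A.2) with $k=1$, conditionally on the list, shows that $\|\hat\mu_l-\theta_1\|\le\rho$ except with probability $s^{-1-\gamma/2}+K^{-\gamma/2}$, for $l=1,2$.

*Screening.* Given distinct indices, each study $k\ne1$ is independent of the point $\hat\mu$ against which it is screened. When that point is within $\rho$ of $\theta_1$, the first line of (A.2) applies to members of $\mathcal C_1$ and the second to nonmembers. A union bound gives

$$\mathbb P(\hat{\mathcal C}_1\ne\mathcal C_1)\le o(1)+s^{-\gamma/2}+K^{-\gamma/2}\to0$$

uniformly over $\Theta$.

For large $K$ we have $ns\ge p$, so the oracle's design has full column rank almost surely and its pivot is exactly $\chi^2_p$. Claims (i) and (ii) follow. ∎

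### A.7. Proof of Theorem 3

Rescale so that $\sigma=1$. By (9) and Lemma 3(iii), $|w_-(\log K/n^*)|\ge\frac12\log(1+\kappa^2)$. Hence $n\le n^*=O(\log K)=o(p)$.

*A prior.* Set $\theta_1=0$. Let $\mathcal C_1$ consist of study 1 and a uniformly chosen set of $s-1$ other studies. For $k\notin\mathcal C_1$, draw independently

$$\theta_k\sim N\{0,(1+b)\Delta^2I_p/p\},\qquad b=(p^{-1}\log K)^{1/4}\to0.$$

By Lemma 3(i) with $p$ degrees of freedom, with probability tending to one all these vectors satisfy $\Delta^2\le\|\theta_k\|^2\le(1+3b)\Delta^2$. The configuration then lies in $\Theta$. It suffices to show that the Bayes probability of recovering $\mathcal C_1$ tends to zero.

Given $X_k$, the response $Y_k$ is $N(0,I_n)$ for a member and $N(0,\Gamma_k)$ for a nonmember, where $\Gamma_k=I_n+(1+b)\Delta^2X_kX_k^t/p$. Let $\ell_k$ be the ratio of the first density to the second. The posterior probability of a candidate clique is proportional to the product of its $\ell_k$, $k\ne1$. The Bayes rule therefore selects the $s-1$ largest ratios. It fails whenever some member $i\ne1$ and some nonmember $j$ have $\ell_i<\ell_j$.

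*The likelihood ratios.* With probability at least $1-2e^{-t^2/2}$, all singular values of $X_k$ lie within $\sqrt n+t$ of $\sqrt p$ (Davidson and Szarek 2001, Theorem II.13). Take $t=2\sqrt{\log K}$. With probability tending to one, all eigenvalues of all the $\Gamma_k$ are then $e^\lambda\{1+o(1)\}$. Since $\lambda$ is bounded away from zero, uniformly in $k$,

$$2\log\ell_k=\log\det\Gamma_k-Y_k^t(I_n-\Gamma_k^{-1})Y_k=n\lambda+o(n)-(1-e^{-\lambda})\{1+o(1)\}\|Y_k\|^2. \tag{A.3}$$

*A misordered pair.* Put $m=n/(1-\gamma/2)$ and $g=(1-\gamma/2)/(1-\gamma)$. Since $gm\le n^*$, Lemma 3(iii) gives $\lambda\le\frac12(1+g^{-1/2})\psi(m)$. Thus $\psi(m)\ge\lambda+3d$ for some $d>0$ depending only on $\gamma$ and $\kappa$. Abbreviate $w_+=w_+(m^{-1}\log s)$ and $w_-=w_-(m^{-1}\log K)$.

Given the parameters, the variables $\|Y_k\|^2/(1+\|\theta_k\|^2)$ are independent $\chi^2_n$. By Lemma 3(ii), each exceeds $ne^{w_+-d}$ with probability at least $c_ds^{-1+\gamma/2}$, and each falls below $ne^{w_-+d}$ with probability at least $c_dK^{-1+\gamma/2}$. There are $s-1$ members other than the target and at least $K/2$ nonmembers. With probability tending to one, there are therefore a member $i\ne1$ and a nonmember $j$ with

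$$\|Y_i\|^2\ge ne^{w_+-d}\ge ne^{-d},\qquad \|Y_j\|^2\le\{1+o(1)\}\,ne^{\lambda+w_-+d}\le\{1+o(1)\}\,e^{-d}\|Y_i\|^2.$$

By (A.3), $\ell_j>\ell_i$ for large $K$. The Bayes rule thus fails with probability tending to one. The prior fixes $\theta_1$, so revealing it changes nothing. ∎
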